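\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\AGM}{AGM}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trow}{t^{\mathrm{row}}}
\newcommand{\tgap}{t^{\mathrm{gap}}}

\begin{document}

\title{\Large\textbf{Line Width, Parity and Redundancy in\\
Reduced Cutset Coding of Markov Random Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced Cutset Coding encodes a line of $n$ rows of a row-stationary Markov
random field (MRF) with a moment-matching reduced MRF, at the cost of a
divergence $D_n$. Reyes and Neuhoff compared the rates of lines and strips and
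conjectured that $D_n$ decreases in $n$. We prove that, for $m<n$, the inequality
$D_n\le D_m$ holds for every MRF with symmetric vertical statistics if and only
if $m$ is odd. For even $m$ it fails for the homogeneous ferromagnetic Ising
model with three columns at low temperature. For the zero-field Ising model with
edge parameter $\beta>0$, we prove $D_{n+1}\le D_n$ for all line and image widths
when $\beta\le0.3$, for each $n$ and all sufficiently wide images when
$\beta\le0.4$, and for each image width and all large $n$ when $\beta$ is
subcritical. This covers the value $\beta=0.4$ that they simulated, for wide
images. Without symmetry, for fixed image width and nondegenerate statistics,
we show that $D_n$ converges exponentially fast, and that its limit is positive
unless it vanishes identically. We also show that their statement that the line
rate decreases can fail for narrow lines, and recover it for wide ones.
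\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov random field (MRF) on a rectangular lattice models an image through
interactions between neighboring pixels. Exact coding distributions for such a
model can be computed by Belief Propagation when the region being coded has few
rows. Reduced Cutset Coding (RCC) \cite{RN10,RN16} therefore divides the image
into \emph{lines} of $n_L$ rows alternating with \emph{strips} of $n_S$ rows.
Each line is coded on its own, using the MRF on that line whose moments match
those of the source. Each strip is then coded with its true conditional
distribution given the neighboring lines.

Reyes and Neuhoff \cite{RN16} asked how the two widths should be chosen. Their
main result, Propositions 5.1, 5.3 and 5.4 there, states that the per-row strip
rate $\bar R^S_n$ increases in $n$, that the per-row line rate $\bar R^L_n$
decreases in $n$, and that every strip rate is below every line rate. These
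inequalities do not say whether a wider line improves the code, because it also
moves pixels into the more expensive class. By their decomposition of the
redundancy, the overall per-row rate is
\begin{equation}\label{eq:total}
 \bar R(n_L,n_S)=h+\frac{D_{n_L}+I_{n_S+1}}{n_L+n_S}.
\end{equation}
Here $h$ is the entropy rate, $I_n$ is the mutual information between rows at
distance $n$, and $D_n$ is the divergence from the true law of $n$ consecutive
rows to its moment-matching reduced MRF. They showed that $I_n$ decreases and
conjectured that $D_n$, or at least $D_n/n$, does too. On that basis they
recommended taking both widths as large as complexity permits. Their later paper
\cite{RN17} restates the three rate inequalities and compares RCC with other
row-by-row schemes. We know of no earlier proof or disproof of either conjecture.

This paper strengthens the comparison of line rates to a comparison of the
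divergences themselves, which is what (\ref{eq:total}) requires. Under the
assumptions of Section \ref{sec:background}, and with $N$ the number of columns,
the results are as follows.
\begin{enumerate}
\item For fixed $N$, $D_n$ converges exponentially fast to a limit $D_\infty$,
which is positive unless all $D_n$ vanish. Thus $D_n/n$ is eventually
nonincreasing, and if $D_\infty>0$ the redundancy is asymptotic to
$D_\infty/(n_L+n_S)$ as both widths grow (Theorem \ref{thm:limit}).
\item If the vertical statistics are symmetric, then $D_n\le D_m$ whenever $m$ is
odd and $n>m$, whatever the strength of the interaction (Theorem \ref{thm:odd}).
For every even $m$ and every $n>m$, this inequality fails for the homogeneous
Ising ferromagnet with $N=3$ at low enough temperature (Theorem \ref{thm:even}).
So the conjecture on $D_n$ is false, and we identify exactly which of its
inequalities hold throughout the symmetric class.
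\item For the zero-field Ising model with edge parameter $\beta>0$, we have
$D_{n+1}\le D_n$ for all $n$ and $N$ if $\beta\le0.3$, for each $n$ and large $N$
if $\beta\le0.4$, and for each $N$ and large $n$ if $\beta$ is subcritical
(Theorem \ref{thm:ising}). In the first two regimes, with $N\ge3$, the widths
recommended in \cite{RN16} are uniquely optimal (Corollary \ref{cor:design}).
\end{enumerate}
We also give an MRF, not of Ising type, for which $\bar R^L_3>\bar R^L_2$ and
$D_3/3>D_2/2$. Hence \cite[Proposition 5.3]{RN16} needs a further hypothesis, and
we do not use it.

The main tool is reflection through a row, or through the gap between two rows.
The underlying Cauchy--Schwarz inequalities are those of reflection positivity
\cite{FILS,Biskup}, which is also known to give monotonicity of correlation
functions \cite{LT}. Here they are applied to an optimization in which all
parameters are refitted at every width. Reflection through a gap then leaves an
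error term, and controlling it requires bounds on the fitted parameters. Related
work on strips includes Schlijper's variational approximations \cite{Schlijper}
and the entropy approximations of Marcus and Pavlov \cite{MP}, where the
interaction is not refitted.

Section \ref{sec:background} fixes notation and Section \ref{sec:rcc} records the
rates of RCC. Section \ref{sec:mm} treats moment matching on wide lines, Section
\ref{sec:tradeoffs} proves the results on parity, and Section \ref{sec:ising}
treats the Ising model.

\section{Background}\label{sec:background}

Logarithms are natural, and $\osc f=\max f-\min f$.

\subsection{Row-Stationary Markov Random Fields}

Let $\mathcal X$ be a finite alphabet, so that a row is an element of
$\mathcal X^N$. The node and horizontal edge statistics of a row form a vector
$\trow(x)$. The vertical edges between rows $i$ and $i+1$ form \emph{gap} $i$,
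with statistic $\tgap(x,y)=(t_j(x_j,y_j))_{j\le N}$. Throughout, the statistics are
\emph{nondegenerate}: the components of $\trow$ are affinely independent, and no
$t_j(x_j,y_j)$ is a function of $x_j$ plus a function of $y_j$. The MRF is
\emph{symmetric} if $\tgap(x,y)=\tgap(y,x)$. Put
\[
 W_w(x)=\exp\langle w,\trow(x)\rangle,\qquad
 K_a(x,y)=\exp\langle a,\tgap(x,y)\rangle ,
\]
and regard $W_w$ also as a diagonal matrix.

As in \cite{RN16}, the source has the same parameters $w,a$ in every row and gap,
and we take the limit of infinite height. Write $W=W_w$ and $K=K_a$. Let
$\ell,r>0$ be the Perron--Frobenius vectors with $\ell KW=\lambda\ell$ and
$WKr=\lambda r$, scaled so that $P_1=\ell r/W$ has mass one. The rows $X_i$ form a
stationary Markov chain with positive transition probabilities, and for $n\ge2$
the law of $n$ consecutive rows is
\begin{equation}\label{eq:P}
 P_n(x_1,\dots,x_n)=\lambda^{1-n}\,\ell(x_1)K(x_1,x_2)W(x_2)\cdots
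 W(x_{n-1})K(x_{n-1},x_n)\,r(x_n).
\end{equation}
An expectation $\E$ without subscript refers to this source. We have
\[
 h=H(X_2|X_1)=\log\lambda-\E\log W-\E\log K,\qquad H(P_n)=nh+I_1,
\]
where $I_n=I(X_0;X_n)$.

The \emph{Ising model} with parameter $\beta>0$ has $\mathcal X=\{\pm1\}$, node
statistics $x_v$ with parameter $0$, and edge statistics $x_ux_v$ with parameter
$\beta$. Its left and right boundaries are free.

\subsection{Reduced MRFs and Lossless Coding}

A \emph{reduced MRF} of width $n$ is a law
\[
 Q(x_1,\dots,x_n)\ \propto\ \prod_{i=1}^nW_{w_i}(x_i)
 \prod_{i=1}^{n-1}K_{a_i}(x_i,x_{i+1})
\]
with arbitrary real vectors $w_i,a_i$. Coding a line with $Q$ costs the cross
entropy $-\E\log Q$. This is the log-partition function minus the expected
logarithm of the displayed product.

We use the standard duality for exponential families \cite{WJ}. The cross entropy
is a strictly convex, coercive function of the parameters. Its minimizer $Q_n$ is
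the unique reduced MRF under which every statistic has the same mean as under
$P_n$. The minimum is $\tilde H_n=H(Q_n)$, which is also the largest entropy of
any law with these means. Thus
\begin{equation}\label{eq:D}
 D_n=D(P_n\|Q_n)=\tilde H_n-nh-I_1 .
\end{equation}
Coding with the source parameters shows that
$D_n\le\osc\log(\ell/W)+\osc\log(r/W)$, so $D_n$ is bounded. By uniqueness, the
parameters of $Q_n$ inherit the symmetries of the source. For a symmetric MRF they
are unchanged by reversing the order of the rows, and for the Ising model the node
parameters are zero.

\section{Reduced Cutset Coding}\label{sec:rcc}

As in \cite{RN16}, we ignore the bounded overhead of arithmetic coding. A line of
width $n$ costs $\tilde H_n$. A strip of width $n$ costs
\[
 H(X_1,\dots,X_n|X_0,X_{n+1})=(n+1)h-H(X_{n+1}|X_0)=nh-I_1+I_{n+1}.
\]
The per-row rates are therefore
\begin{equation}\label{eq:rates}
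 \bar R^L_n=h+\frac{I_1+D_n}{n},\qquad \bar R^S_n=h-\frac{I_1-I_{n+1}}{n},
\end{equation}
and their weighted average is (\ref{eq:total}). For $m<n$, the inequality
$D_n\le D_m$ is equivalent to
\begin{equation}\label{eq:stronger}
 \bar R^L_n-h\le\frac mn\,(\bar R^L_m-h),
\end{equation}
so it is a quantitative strengthening of $\bar R^L_n\le\bar R^L_m$. It also gives
$\bar R(n,n_S)\le\bar R(m,n_S)$ for every $n_S$, strictly if $D_m>0$. Conversely,
if $D_n>D_m$, then the narrower line gives the lower overall rate for all large
$n_S$.

\section{Moment Matching on Wide Lines}\label{sec:mm}

No symmetry is assumed in this section. The constants $C<\infty$ and $\rho<1$
depend on the source, including $N$, and may change from line to line.

\begin{theorem}\label{thm:limit}
There is a number $D_\infty$ with $|D_n-D_\infty|\le C\rho^n$, and consequently
\[
 \bar R(n_L,n_S)-h=\frac{D_\infty+O(\rho^{n_L}+\rho^{n_S})}{n_L+n_S}.
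\]
Either $D_n=0$ for all $n$, or $D_\infty>0$ and $D_n>0$ for all $n\ge2$. In the
second case, $D_n/n$ and $\bar R^L_n$ are strictly decreasing for all large $n$.
The Ising model with $N\ge3$ is in the second case.
\end{theorem}

We first show that $Q_n$ resembles the source away from its first and last rows.
Its marginal on rows $i,i+1$ has the form
\[
 Q^{i,i+1}(x,y)\ \propto\ u_i(x)K_{a_i}(x,y)v_{i+1}(y).
\]
Here $u_i(x)$ is the total weight of rows $1,\dots,i$ with $x_i=x$, and
$v_{i+1}(y)$ is the total weight of rows $i+1,\dots,n$ with $x_{i+1}=y$. Put
\[
 F_i=\log(u_i/\ell),\qquad G_i=\log(v_{i+1}/r),\qquad
 \eta_i=\|Q^{i,i+1}-P_2\|_1^2 .
\]

\begin{lemma}\label{lem:middle}
For $1\le i<n$,
\[
 \osc F_i+\|a_i-a\|+\osc G_i\le C\sqrt{\eta_i},\qquad
 \eta_i\le C\rho^{\min(i,n-i)} .
\]
\end{lemma}

\begin{proof}
Since $D(P_2\|Q^{i,i+1})\le D_n\le C$, the entries of $Q^{i,i+1}$ are bounded away
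from zero. Hence
\[
 \log(Q^{i,i+1}/P_2)=F_i(x)+\langle a_i-a,\tgap(x,y)\rangle+G_i(y)+\text{constant}
\]
is $O(\sqrt{\eta_i})$. If a function $F(x)+\langle\delta,\tgap(x,y)\rangle+G(y)$ is
constant, then varying one column at a time gives $\delta=0$ by nondegeneracy, and
then $F$ and $G$ are constant. The first bound follows from the equivalence of
norms in finite dimension.

Fix $i\le j<n$, and let $P,Q$ be the marginals of $P_n,Q_n$ on rows
$i,\dots,j+1$. Then $\log(Q/P)$ is $F_i(x_i)+G_j(x_{j+1})$ plus an affine function
of the statistics. The latter has the same mean under $P$ and $Q$, so
\begin{equation}\label{eq:flux}
 D(P\|Q)+D(Q\|P)=(\E_Q-\E_P)\big[F_i(x_i)+G_j(x_{j+1})\big]\le C(\eta_i+\eta_j).
\end{equation}
Let $\epsilon_g$ be the largest $\ell^1$ distance between corresponding transition
distributions of $Q$ and $P$ across gap $g$. By the chain rule and Pinsker's
inequality, $\sum_{g=i}^j\epsilon_g^2\le C\,D(P\|Q)$. Let $\delta_g$ be the $\ell^1$
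distance between the two laws of row $g$. The transition matrix of the source is
positive, so it contracts this distance, and
\[
 \delta_{g+1}\le\rho\delta_g+\epsilon_g,\qquad
 \sqrt{\eta_g}\le\delta_g+\epsilon_g,\qquad \delta_i^2\le\eta_i .
\]
Together with (\ref{eq:flux}), these give
$\sum_{g=i}^j\eta_g\le C(\eta_i+\eta_j)$.

We finish with the hole-filling iteration familiar from elliptic regularity. Put
$E_i=\sum_{g=i}^{n-i}\eta_g$. Then $E_1\le8C$, and $E_i\le C(E_i-E_{i+1})$ for
$i<n/2$. So $E_{i+1}\le(1-1/C)E_i$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $n\ge2$ and $i=\lfloor n/2\rfloor$. In $Q_n$, replace $K_{a_i}$ by $KWK$. This
gives a reduced MRF of width $n+1$. By Lemma \ref{lem:middle}, its partition
function is $\lambda e^{O(\rho^n)}$ times the old one, and its cross entropy is
$\tilde H_n+h+O(\rho^n)$. Thus $D_{n+1}\le D_n+C\rho^n$.

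In $Q_{n+1}$, the relation $u_{i+1}=u_iK_{a_i}W_{w_{i+1}}$ and the lemma give
$\osc\log(W_{w_{i+1}}/W)=O(\rho^n)$. Constant factors do not affect cross entropy.
So replacing $K_{a_i}W_{w_{i+1}}K_{a_{i+1}}$ by $K$ gives cross entropy
$\tilde H_{n+1}-h+O(\rho^n)$. Hence $|D_{n+1}-D_n|\le C\rho^n$. The formula for the
rate follows from (\ref{eq:total}), since $I_n=O(\rho^n)$.

Suppose that $\inf_{n\ge2}D_n=0$. We have $\eta_1\le2D_n$ and $u_1=W_{w_1}$. By the
lemma, $\log\ell$ lies in the span of $1$ and the components of $\trow$, since this
span is closed. So does $\log r$. Every $P_n$ is then a reduced MRF, and all $D_n$
vanish. If instead $D_\infty>0$, then
\[
 \frac{D_n}{n}-\frac{D_{n+1}}{n+1}=\frac{D_\infty+O(n\rho^n)}{n(n+1)}>0
\]
for large $n$, and (\ref{eq:rates}) gives the same conclusion for $\bar R^L_n$.

Finally, suppose that all $D_n$ vanish for the Ising model with $N\ge3$. After
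normalization, both $r$ and $Kr=\lambda r/W$ are then zero-field Ising chains on a
row. Let $c_1,c_2$ be the first two edge correlations under $r$. Applying $K$
multiplies each pair correlation by $\tanh^2\beta$. In a chain, the correlation of
sites $1$ and $3$ is the product of the two edge correlations, so
$c_1c_2\tanh^2\beta=c_1c_2\tanh^4\beta$. Thus some $c_j$ is zero, and both chains
have parameter zero on that edge. But $\lambda r=WKr$ says that their parameters
differ by $\beta$, a contradiction.
\end{proof}

\section{Tradeoffs between Line Widths}\label{sec:tradeoffs}

For a symmetric MRF, widening a line of odd width never increases the divergence.

\begin{theorem}\label{thm:odd}
For every symmetric MRF and all $k,l\ge1$,
\begin{equation}\label{eq:rowrefl}
 2D_{k+l-1}\le D_{2k-1}+D_{2l-1}.
\end{equation}
If $m$ is odd and $n>m$, then $D_n\le D_m$. Hence (\ref{eq:stronger}) holds, and
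$\bar R(n,n_S)\le\bar R(m,n_S)$ for all $n_S$.
\end{theorem}

\begin{proof}
Let $(Y_1,\dots,Y_n)$ have law $Q_n$, where $n=k+l-1$. Given $Y_k$, draw an
independent copy $(Y'_1,\dots,Y'_{k-1})$ of $(Y_1,\dots,Y_{k-1})$. By symmetry of
the vertical statistics, the block $(Y_1,\dots,Y_k,Y'_{k-1},\dots,Y'_1)$ has the
moments of $P_{2k-1}$. Therefore
\[
 2H(Y_1,\dots,Y_k)-H(Y_k)\le\tilde H_{2k-1}.
\]
Reflecting the last $l$ rows gives $2H(Y_k,\dots,Y_n)-H(Y_k)\le\tilde H_{2l-1}$ in
the same way. The rows of $Q_n$ form a Markov chain, so the two left sides add up
to $2\tilde H_n$. By (\ref{eq:D}), this proves (\ref{eq:rowrefl}).

Taking $l=k+2$ shows that $D_1,D_3,D_5,\dots$ is convex. It is bounded, hence
nonincreasing. For odd $m<n$, (\ref{eq:rowrefl}) now gives
$2D_n\le D_m+D_{2n-m}\le2D_m$.
\end{proof}

The next theorem shows that no pair of widths can be added to this statement.

\begin{theorem}\label{thm:even}
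Let $m$ be even and $n>m$. For the Ising model with $N=3$ and all sufficiently
large $\beta$, depending on $m$ and $n$, we have $D_n>D_m$.
\end{theorem}

For $n\ge2$ and $s_1,\dots,s_{n-1}>0$, define
\[
 U_n(s)=\sum_{i=1}^{n-1}(6s_i-6-10\log s_i)+\sum_{i=2}^{n-1}(s_{i-1}^2s_i^2-1),
 \qquad f_n=\min_sU_n(s).
\]
The minimum is attained. With $s_0=s_n=0$, a minimizer satisfies
\begin{equation}\label{eq:EL}
 3s_i+s_{i-1}^2s_i^2+s_i^2s_{i+1}^2=5,\qquad 1\le i<n .
\end{equation}
In terms of $\chi(s)=s-1-\log s\ge0$,
\begin{equation}\label{eq:U}
 U_n(s)=6\sum_{i=1}^{n-1}\chi(s_i)+\sum_{i=2}^{n-1}\chi(s_{i-1}^2s_i^2)
 -2\log s_1-2\log s_{n-1},
\end{equation}
so $f_n$ is bounded below uniformly in $n$.

\begin{lemma}\label{lem:cold}
Let $N=3$, $n\ge2$ and $z=e^{-2\beta}$. As $z\to0$,
\[
 D_n=z^4\big(2\log(1/z)-2+f_n+o(1)\big).
\]
\end{lemma}

\begin{proof}
All laws involved are invariant under a global sign change. We may therefore
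identify a configuration with its set $\gamma$ of disagreeing edges, or with the
indicator vector of that set.

Scale $W$ and $K$ so that each disagreement has weight $z$, and scale $r$ so that
its maximum is $1$. Then $\lambda\ge1$, and $\lambda r=WKr$ shows that $r=O(z)$ on
nonconstant rows. Thus $r=1$ on the two constant rows, and a second use of the
equation gives $r=O(z^2)$ on the others. A nonconstant row is at Hamming distance
one from exactly one constant row. Hence $Kr=z+O(z^2)$ on nonconstant rows and
$Kr=1+O(z^2)$ on constant rows. Since $\ell\propto r$, (\ref{eq:P}) gives
\[
 P_n(\gamma)=(1+O(z))\,z^{|\gamma|+\nu(\gamma)},
\]
where $\nu(\gamma)$ counts the nonconstant rows among rows $1$ and $n$.

Call $|\gamma|+\nu(\gamma)$ the order of $\gamma$. It is the number of
disagreements after the nearest constant row has been appended at each end. Three
nonconstant rows force order at least $5$. Inspecting the cases of at most two
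gives the following complete list of nonempty configurations of order at most $4$.
\begin{itemize}
\item Order 3: a \emph{side flip}, which is one flipped site in column $1$ or $3$,
or a \emph{cut}, in which the three edges of one gap disagree.
\item Order 4, six for each gap $i$: two vertically adjacent side flips in rows
$i,i+1$ (two choices), or the cut at gap $i$ combined with one side flip in row $i$
or $i+1$ (four choices).
\item Order 4, one for each row: a \emph{center flip}, which is one flipped site in
column $2$.
\end{itemize}

Let $s$ minimize $U_n$. Put $V_i=z/\sqrt{s_i}$ for $1\le i<n$, and $V_0=V_n=1$.
Define a reduced MRF $Q$ by giving a disagreement the weight $V_i$ on the outer
edges of gap $i$, the weight $z^3/V_i^2$ on its central edge, and the weight
$z^3/(V_{i-1}V_i)$ on the edges of row $i$. Each configuration of order 3 then has
weight $z^3$, and the six configurations of gap $i$ have weight $z^4s_i$. The center
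flip in row $i$ has weight $z^4s_{i-1}^2s_i^2$ for $1<i<n$. In rows $1$ and $n$ it
has weight $z^5s_1^2$ and $z^5s_{n-1}^2$. Every other nonempty configuration has
weight equal to a constant times a power of $z$ no smaller than its order. The
partition function is $1+O(z^3)$.

Write divergences as sums of terms $p\log(p/q)-p+q$. In $D(P_n\|Q)$, the
configurations of order other than $4$ contribute $O(z^5\log(1/z))$. Adding those
of order $4$ and using (\ref{eq:U}) gives
\begin{equation}\label{eq:test}
 D(P_n\|Q)=z^4\big(2\log(1/z)-2+f_n+o(1)\big).
\end{equation}

It remains to show that $Q$ is optimal to this accuracy. Let $\xi$ equal $s_i-1$ on
the six configurations of gap $i$, and $s_{i-1}^2s_i^2-1$ on the center flip in row
$i$, for $1\le i\le n$. Let $e_i,e_i'$ be the indicator vectors of the two outer
edges of gap $i$. Work modulo the span of the configurations of order 3. Three of
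the six configurations of gap $i$ then equal $-2e_i$, and the other three equal
$-2e_i'$. A center flip equals the sum of $-2(e_i+e_i')$ over the gaps adjacent to
its row. By (\ref{eq:EL}), $\sum_\gamma\xi(\gamma)\gamma$ lies in that span. We can
therefore extend $\xi$ to the configurations of order $3$ and the empty one,
independently of $z$, so that $\sum_\gamma\xi(\gamma)\gamma=0$ and
$\sum_\gamma\xi(\gamma)=0$. Set $\xi=0$ elsewhere.

For small $z$, $P'=P_n+(1-\sqrt z)z^4\xi$ is a probability distribution with the
same moments as $P_n$. It gives mass $O(z^{9/2})$ to the center flips in rows $1$
and $n$, and $P'/Q\to1$ on all other configurations of order 4. The termwise
estimate used above gives $D(P'\|Q)=o(z^4)$. Since $\log(Q_n/Q)$ is affine in the
statistics,
\[
 0\le D(P_n\|Q)-D_n=D(P'\|Q)-D(P'\|Q_n)\le o(z^4).
\]
With (\ref{eq:test}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
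Let $1\le k<l$, and let $s$ minimize $U_{k+l}$. Reflect $s$ about its $k$th entry
to get
\[
 s'=(s_1,\dots,s_k,\dots,s_1),\qquad s''=(s_{k+l-1},\dots,s_k,\dots,s_{k+l-1}).
\]
Then $U_{2k}(s')+U_{2l}(s'')=2f_{k+l}$, so $f_{2k}+f_{2l}\le2f_{k+l}$. If equality
held, $s'$ would minimize $U_{2k}$. Both $s$ and $s'$ would then solve
(\ref{eq:EL}) for $1\le i<2k$, with the same entries of index $0$ and $1$. This
recursion determines the later nonnegative entries, so $s_{2k}=s'_{2k}=0$. That is
impossible, because $2k<k+l$. Hence
\[
 f_{2k}+f_{2l}<2f_{k+l}.
\]
In particular, $f_2,f_4,\dots$ is strictly concave. It is bounded below, hence
strictly increasing. For even $m<n$ we get $2f_n>f_m+f_{2n-m}>2f_m$, and Lemma
\ref{lem:cold} applies.
\end{proof}

Two small examples show that the restriction to large $n$ in Theorem
\ref{thm:limit} and the symmetry in Theorem \ref{thm:odd} are both needed.

\begin{proposition}\label{prop:examples}
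There is a symmetric MRF with $\bar R^L_3>\bar R^L_2$ and $D_3/3>D_2/2$. There is a
nonsymmetric MRF with $D_1=0<D_2$.
\end{proposition}

\begin{proof}
Take $N=1$ and no row statistic. (Node and horizontal statistics can be supplied,
for any $N$, by letting them depend on an additional binary coordinate at each
site. This preserves the asserted inequalities.)

For the first example, let $\mathcal X=\{0,\dots,6\}$, and let $\tgap(x,y)$ be $1$
if exactly one of $x,y$ is zero, and $0$ otherwise. We have
$a\le\log\lambda=h+a\,\E\tgap$ and $h\le\log7$, so $\E\tgap\to1$ as $a\to\infty$. By
symmetry, $Q_2$ and $Q_3$ each have a single edge parameter, which must tend to
infinity. So they tend to the uniform laws on the strings that alternate between
zero and nonzero symbols. There are $12$ of these of length two and $42$ of length
three. Since $42^2>12^3$, we get $\bar R^L_3>\bar R^L_2$ for large $a$. By
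(\ref{eq:rates}), also $D_3/3>D_2/2$.

For the second, let $\mathcal X=\{\pm1\}$, $\tgap(x,y)=xy+x-y$ and $a=1$. The linear
terms telescope, so $P_2\propto e^{xy}$ and $P_1$ is uniform. Thus $P_1$ is a
reduced MRF and $P_2$ is not.
\end{proof}

The proof of \cite[Proposition 5.3]{RN16} bounds the conditional entropy of the last
row of $Q_{n+1}$ by the entropy per row of the others. That step would be valid if
$Q_{n+1}$ were stationary, but a moment-matching reduced MRF need not be.

\section{Example: The Ising Model above the Critical Temperature}\label{sec:ising}

Let $\beta_c=\frac12\log(1+\sqrt2)=0.4406\ldots$ be the critical parameter.

\begin{theorem}\label{thm:ising}
Consider the Ising model with parameter $\beta>0$ and $N$ columns.
\begin{enumerate}
\item[(a)] If $\beta\le0.3$, then $D_1,D_2,\dots$ is convex and nonincreasing, for
every $N$.
\item[(b)] If $\beta<\beta_c$, then $D_n$ is convex and nonincreasing for
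$n\ge n_0(\beta,N)$.
\item[(c)] If $0.3\le\beta\le0.4$, then for every $n\ge1$ the limit of
$(D_n-D_{n+1})/N$ as $N\to\infty$ exists and is positive.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:design}
Let $N\ge3$ and $n^*\ge1$. Suppose that $0<\beta\le0.3$, or that $0<\beta\le0.4$ and
$N$ is sufficiently large in terms of $\beta$ and $n^*$. Then $\bar R(n_L,n_S)$ is
strictly decreasing in each width on $\{1,\dots,n^*\}^2$. In particular,
$n_L=n_S=n^*$ is the unique optimum under the complexity constraint
$\max(n_L,n_S)\le n^*$.
\end{corollary}

\begin{proof}
The numerator in (\ref{eq:total}) is positive by Theorems \ref{thm:limit} and
\ref{thm:odd}. It is nonincreasing in $n_L$ by Theorem \ref{thm:ising}, and in $n_S$
by the data processing inequality.
\end{proof}

For $N=1$ all $D_n$ vanish, so we assume $N\ge2$. All reduced MRFs below have zero
node parameters, and $\mu_e$ is the source correlation on edge $e$.

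We use two classical results. Griffiths' inequalities \cite{Griffiths} say that, in
a zero-field Ising model with nonnegative edge parameters, pair correlations are
nonnegative and nondecreasing in every parameter. Onsager's solution \cite{Onsager}
gives the edge correlation $\mu$ and the log-partition function per site $\Phi$ on
$\mathbb Z^2$. For $\beta<\beta_c$, put $S=\sinh2\beta$, $T=\tanh2\beta$ and
$\kappa=1-2T^2\in(0,1)$, and write $\av f=\frac1\pi\int_0^\pi f(q)\,dq$. Then
\begin{equation}\label{eq:onsager}
 \mu(\beta)=\frac1{2T}\Big(1-\frac{\kappa}{\AGM(1,\kappa)}\Big),\qquad
 \Phi=\tfrac12\log(2S)+\tfrac12\av\varepsilon ,
\end{equation}
where $\AGM$ is the arithmetic--geometric mean and $\varepsilon(q)>0$ is defined by
$\cosh\varepsilon=S+1/S+\cos q$. By Griffiths' inequalities, $\mu_e\le\mu$, and
$\mu_e\to\mu$ uniformly as the distance from $e$ to the sides grows.

\subsection{Reflection through a Gap}

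For an edge with source correlation $m$, and $|\tau|<1$, put
\[
 \varphi_m(\tau)=\E\log(1+\tau x_ux_v)
 =\tfrac{1+m}2\log(1+\tau)+\tfrac{1-m}2\log(1-\tau).
\]
Let $\tau,\tau'\in(0,1)$, $b=\sqrt{\tau\tau'}$ and $\delta=\tau+\tau'-2b\ge0$. Then
$(1\pm\tau)(1\pm\tau')=(1\pm b)^2\pm\delta$. Using $\log(1+x)\le x$, we get
\begin{equation}\label{eq:phi}
 \varphi_m(\tau)+\varphi_m(\tau')-2\varphi_m(b)
 \le\delta\,\frac{m(1+b^2)-2b}{(1-b^2)^2}\le0
 \qquad\text{if }\ m\le\frac{2b}{1+b^2}.
\end{equation}
Call the width $2k$ \emph{good} if each edge $e$ in the middle gap of $Q_{2k}$ has a
parameter $J_e$ with $\tanh2J_e\ge\mu_e$.

\begin{lemma}\label{lem:gap}
If $2k$ and $2l$ are good, then $2D_{k+l}\le D_{2k}+D_{2l}$. If all even widths from
$2k$ on are good, then $D_n$ is convex and nonincreasing for $n\ge2k-1$.
\end{lemma}

\begin{proof}
Write the middle gap of $Q_{2k}$ as $M_\tau(x,y)=\prod_j(1+\tau_jx_jy_j)$, where
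$\tau_j=\tanh J_j$. Let $\mu_j$ be the source correlation on a vertical edge of
column $j$. Let $u$ be the total weight of the top $k$ rows as a function of row
$k$, and let $E$ be the source expectation of the log-weight of these rows. By
symmetry,
\[
 \tilde H_{2k}=\log\langle u,M_\tau u\rangle-2E-\sum_j\varphi_{\mu_j}(\tau_j).
\]
Define $u',E',\tau'$ likewise for $Q_{2l}$, and put $b_j=\sqrt{\tau_j\tau_j'}$. Join
the top half of $Q_{2k}$ to the bottom half of $Q_{2l}$ through $M_b$. This gives
\[
 \tilde H_{k+l}\le\log\langle u,M_bu'\rangle-E-E'-\sum_j\varphi_{\mu_j}(b_j).
\]
With $\hat u(A)=\sum_xu(x)\prod_{j\in A}x_j$, we have
$\langle u,M_bu'\rangle=\sum_A\hat u(A)\hat u'(A)\prod_{j\in A}b_j$. By
Cauchy--Schwarz,
\[
 \langle u,M_bu'\rangle^2\le\langle u,M_\tau u\rangle\langle u',M_{\tau'}u'\rangle .
\]
Since $b_j\ge\min(\tau_j,\tau_j')$ and both widths are good, (\ref{eq:phi}) applies
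in every column. This proves the first claim. It gives convexity at odd $n$, and
(\ref{eq:rowrefl}) gives convexity at even $n$. A bounded convex sequence is
nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}(a)]
If an edge has parameter $J_e$, and $c_e$ is the correlation of its endpoints when
the edge is deleted, then its correlation is $\tanh(J_e+\artanh c_e)$. By Griffiths'
inequalities, $\Gamma(\beta)=\artanh\mu(\beta)-\beta$ is therefore nondecreasing.
Every edge of the source lies on a $4$-cycle, so
\[
 \beta+\tanh^3\beta\le\artanh\mu_e\le\bar\beta,\qquad\text{where }\
 \bar\beta=\beta+\Gamma(\beta).
\]
We claim that
\begin{equation}\label{eq:hot}
 2\Gamma(\bar\beta)\le\beta+\tanh^3\beta\qquad\text{for }0<\beta\le0.3 .
\end{equation}
From $\AGM(1,\kappa)\le(1+\kappa)/2$ we get
$\Gamma(\beta)\le\Gamma_1(\beta):=\artanh(\frac14\sinh4\beta)-\beta$. The power
series of $\Gamma_1$ has nonnegative coefficients and no constant term, so
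$\Gamma_1(\beta+\Gamma_1(\beta))/\beta$ is increasing. At $\beta=0.25$ it is less
than $0.41$, which proves (\ref{eq:hot}) up to that point. Formula
(\ref{eq:onsager}) gives
\[
 \Gamma(0.29)<0.061,\quad\Gamma(0.351)<0.124,\quad
 \Gamma(0.3)<0.069,\quad\Gamma(0.369)<0.153 .
\]
On $[0.25,0.29]$, therefore, $2\Gamma(\bar\beta)<0.248<\beta$. On $[0.29,0.3]$,
$2\Gamma(\bar\beta)<0.306<\beta+\tanh^3\beta$.

Now minimize the cross entropy over nonnegative edge parameters $J_e$. At the
minimum, the correlation on $e$ is at least $\mu_e$, with equality if $J_e>0$. Since
$c_e\ge0$, all $J_e$ are at most $\bar\beta$. Comparison with $\mathbb Z^2$ at
parameter $\bar\beta$ gives $\artanh c_e\le\Gamma(\bar\beta)$. By (\ref{eq:hot}),
\[
 J_e\ge\artanh\mu_e-\Gamma(\bar\beta)\ge\tfrac12\artanh\mu_e>0 .
\]
No constraint is active, so the minimizer is $Q_n$. Every even width is good, and
Lemma \ref{lem:gap} applies.
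\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}(b)]
Since $\AGM(1,\kappa)<1$, (\ref{eq:onsager}) gives $\mu_e\le\mu<\tanh2\beta$. By
Lemma \ref{lem:middle}, the parameters in the middle gap of $Q_{2k}$ tend to
$\beta$. So all large even widths are good.
\end{proof}

\subsection{Wide Images}

The bound (\ref{eq:hot}) does not reach $\beta=0.4$. We argue instead that a small
middle parameter would make the gain from inserting a row larger than Theorem
\ref{thm:odd} allows.

Call a reduced MRF \emph{layered} if it has one parameter $w_i$ for each row and one
parameter $a_i=\artanh\tau_i$ for each gap. Let $\Psi_n$ be the limit, as
$N\to\infty$, of its cross entropy divided by $N$. This is the logarithm of the
Perron--Frobenius eigenvalue of the column transfer matrix, minus
$\mu(\sum w_i+\sum a_i)$. It is smooth and convex in $(w_i,a_i)$. Put
\[
 \sigma_n=\inf\Psi_n,\qquad h_\infty=\lim_{N\to\infty}h/N=\Phi-2\beta\mu,\qquad
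 d_n=\sigma_n-nh_\infty .
\]

\begin{lemma}\label{lem:wide}
For $\beta<\beta_c$, the infimum $\sigma_n$ is attained and
$\tilde H_n/N\to\sigma_n$. Hence $(D_m-D_n)/N\to d_m-d_n$.
\end{lemma}

\begin{proof}
Color the sites as a checkerboard. For arbitrary edge parameters $J$, the log-weight
of $x$ is $\sum_{v\text{ black}}x_v\zeta_v$, where $\zeta_v=\sum_uJ_{uv}x_u$. The
log-partition function is at least $\sum_{v\text{ black}}|\zeta_v|$, for any choice
of the white spins. So the cross entropy is at least
$\sum_{v\text{ black}}\E(|\zeta_v|-x_v\zeta_v)$. Each configuration of a site and
its neighbors has source probability at least some $c=c(\beta)>0$. The cross entropy
is therefore at least $c\|J\|_1$. It follows that $\Psi_n$ attains its infimum, and
that the parameters $J^*$ of $Q_n$ satisfy $\|J^*\|_1=O(N)$. Clearly
$\limsup\tilde H_n/N\le\sigma_n$.

A minimizer of $\Psi_n$ defines a stationary Markov chain of columns with entropy
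rate $\sigma_n$ and all edge correlations equal to $\mu$. Make two vertical cuts in
the line, at distances between $\sqrt N$ and $2\sqrt N$ from its two sides. Choose
them so that $\sum|J_e^*|=O(\sqrt N)$ over the edges cut. Let $P'$ be the product of
this chain on the middle part and the source marginals on the outer parts, and let
$\mu'_e$ be its edge correlations. The Gibbs variational inequality gives
\[
 \tilde H_n\ge H(P')+\sum_eJ_e^*(\mu_e'-\mu_e).
\]
Here $H(P')\ge N\sigma_n-O(\sqrt N)$. The differences $\mu_e'-\mu_e$ vanish on the
outer parts and are uniformly $o(1)$ on the middle part, so the sum is $o(N)$.
\end{proof}

\begin{lemma}\label{lem:budget}
For every $k\ge1$, $d_{2k-1}-d_{2k+1}\le0.0015$ if $\beta\le0.37$, and
$d_{2k-1}-d_{2k+1}\le0.0033$ if $\beta\le0.4$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:wide}, the sequence $d_n$ satisfies (\ref{eq:rowrefl}). Hence
\[
 d_{2k-1}-d_{2k+1}\le d_1-d_3\le2(d_1-d_2)
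 =2\big(h_\infty-(\sigma_2-\sigma_1)\big).
\]
Here $\sigma_1$ is the binary entropy of $(1+\mu)/2$. Regarding two rows as a Markov
chain of columns gives $\sigma_2=H_\square-\log2-\sigma_1$, where $H_\square$ is the
largest entropy of a $4$-cycle with edge correlations $\mu$. The edge parameter $J$
of this cycle satisfies $\artanh\mu=J+\artanh(\tanh^3J)$. Put
$y=\tanh J/(1+\tanh^2J)$. Then $\mu=y/(1-2y^2)$, and the derivative of
$\sigma_2-\sigma_1$ in $\mu$ is $-4J+2\artanh\mu=-2\artanh y$. Integrating from
$\mu=0$,
\begin{equation}\label{eq:kikuchi}
 \sigma_2-\sigma_1=\log\frac{2(1-y^2)}{1-2y^2}-2\mu\artanh y .
\end{equation}
This is the entropy in Kikuchi's square approximation \cite{Kikuchi}.

We next show that $d_1-d_2$ is nondecreasing in $\beta<\beta_c$. Since
$dh_\infty/d\mu=-2\beta$, it suffices to prove $y\ge\tanh\beta$. With
$x=\tanh^2\beta$, (\ref{eq:onsager}) turns this into
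\[
 \frac{\kappa}{\AGM(1,\kappa)}\le\frac{1-5x-2x^2}{(1+x)(1-2x)},
 \qquad\text{where }\ \kappa=\frac{1-6x+x^2}{(1+x)^2}.
\]
Two steps of the AGM iteration give $\AGM(1,\kappa)^4\ge\kappa(1+\kappa)^2/4$. So it
is enough that
\[
 \log\frac{(1-5x-2x^2)^4(1-x)^4}{(1-6x+x^2)^3(1+x)^2(1-2x)^4}
 =\sum_{j\ge1}\big(3p_j-4q_j+2^{j+2}+2(-1)^j-4\big)\frac{x^j}{j}\ \ge\ 0 .
\]
Here $p_j=6,34,198,1154,\dots$ are the power sums of $3\pm\sqrt8$, and
$q_j=5,29,155,833,\dots$ are those of $(5\pm\sqrt{33})/2$. The series converges for
$\beta<\beta_c$. Its coefficients vanish for $j\le3$, and they are positive for
$j\ge4$ because then $3p_j>4q_j$.

It remains to evaluate (\ref{eq:onsager}) and (\ref{eq:kikuchi}) at two points. To
within $10^{-5}$,
\[
\begin{array}{c|cccc}
 \beta&\mu&\Phi&h_\infty&\sigma_2-\sigma_1\\ \hline
 0.37&0.48096&0.84842&0.49251&0.49182\\
 0.40&0.55304&0.87936&0.43693&0.43534
\end{array}
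\]
Thus $d_1-d_2<0.00075$ and $d_1-d_2<0.00165$, respectively.
\end{proof}

To measure the gain from inserting a row, we use the diagonalization of Schultz,
Mattis and Lieb \cite{SML}. On a ring with an even number $N$ of sites, the row and
gap operators preserve a space $\bigotimes_q\mathbb R^2$, where
$q=\pi/N,3\pi/N,\dots,(N-1)\pi/N$. The normalized constant function is
$\bigotimes_q\mathbf e$, with $\mathbf e=(1,0)^{\mathsf T}$. The operators
$\exp(w\sum_jx_jx_{j+1})$ and $2^{-N}\prod_j(1+\tau x_jy_j)$ act as the tensor
products of
\[
 A_w=\exp\left[2w\begin{pmatrix}\cos q&\sin q\\ \sin q&-\cos q\end{pmatrix}\right]
 \qquad\text{and}\qquad B_\tau=\begin{pmatrix}1&0\\0&\tau^2\end{pmatrix}.
\]
Closing the rows into rings does not change the limit $\Psi_n$. So, with
$\varphi=\varphi_\mu$,
\begin{equation}\label{eq:Psi}
 \Psi_n=n\log2+\tfrac12\av\log\big(\mathbf e^{\mathsf T}A_{w_1}B_{\tau_1}A_{w_2}
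 \cdots A_{w_n}\mathbf e\big)-\mu\sum_iw_i-\sum_i\varphi(\tau_i).
\end{equation}
The argument of the logarithm is positive for all real parameters. Indeed, for
$0<q<\pi$ both matrices preserve the cone of angles $(q/2-\pi/2,\,q/2)$, and for
$q=0,\pi$ they are diagonal.

Let $\tau_*=\tanh\beta$. The matrix $B_{\tau_*}^{1/2}A_\beta B_{\tau_*}^{1/2}$ has
eigenvalues $\tau_*e^{\pm\varepsilon}$. Its leading eigenvector has the angle
$\alpha_*(q)$ given by
\begin{equation}\label{eq:angle}
 \sinh\varepsilon\,\cos2\alpha_*=(1+S\cos q)/T,\qquad
 \sinh\varepsilon\,\sin2\alpha_*=S\sin q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ising}(c)]
Call $\Psi_n-nh_\infty$ the \emph{value} of a layered MRF of width $n$, so that the
least value is $d_n$. Define $\tau_-\in(0,\tau_*)$ by $2\tau_-/(1+\tau_-^2)=0.7\,T$.
Fix $k\ge1$, and minimize the value at width $2k$ subject to the middle gap having
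$\tau\ge\tau_-$. Let $V$ be the minimum. By convexity, there is a minimizer that is
unchanged by reversing the rows. For this minimizer, let $\alpha(q)$ be the angle of
$B_\tau^{1/2}A_{w_k}\cdots B_{\tau_1}A_{w_1}\mathbf e$, and put
\[
 \omega=1-e^{-2\varepsilon},\qquad
 \Sigma=\av\big(\omega\sin^2(\alpha-\alpha_*)\big).
\]

\emph{Step 1: inserting a row.} The function
\[
 \frac{\kappa}{\AGM(1,\kappa)}=\frac2\pi\int_0^{\pi/2}
 \frac{\kappa\,du}{\sqrt{\cos^2u+\kappa^2\sin^2u}}
\]
is concave in $\kappa$, and $\mu/T$ is the slope of its chord from $\kappa$ to $1$.
So $\mu/T$ is nondecreasing in $\beta$. At $\beta=0.4$ it is less than
$0.833<\sqrt{0.7}$. For $b=\sqrt{\tau\tau_*}$ we therefore have
\begin{equation}\label{eq:b}
 \frac{2b}{1+b^2}\ge\Big(\frac{2\tau}{1+\tau^2}\cdot
 \frac{2\tau_*}{1+\tau_*^2}\Big)^{1/2}\ge\sqrt{0.7}\,T\ge\mu .
\end{equation}
Replace the middle factor $B_\tau$ by $B_bA_\beta B_b$. This gives a layered MRF of
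width $2k+1$, with value $V'$, say. Since $B_b=B_\tau^{1/2}B_{\tau_*}^{1/2}$, the
argument of the logarithm in (\ref{eq:Psi}) is multiplied by
$\tau_*e^\varepsilon(1-\omega\sin^2(\alpha-\alpha_*))$. Also
$h_\infty=\log2+\frac12\av\log(\tau_*e^\varepsilon)-\mu\beta-\varphi(\tau_*)$. By
(\ref{eq:phi}) and (\ref{eq:b}),
\begin{equation}\label{eq:gain}
 V'-V=\tfrac12\av\log\big(1-\omega\sin^2(\alpha-\alpha_*)\big)
 +\varphi(\tau)+\varphi(\tau_*)-2\varphi(b)\le-\Sigma/2 .
\end{equation}

\emph{Step 2: the gain is small.} Take the top $k$ rows of a reversal-invariant
minimizer of $\Psi_{2k-1}$, and the bottom $k+1$ rows of the MRF just built.
Identify their two central rows, and give this row the average of their parameters.
The result has width $2k$, and its middle gap has parameter $b\ge\tau_-$. By
Cauchy--Schwarz in the shared row, its value is at most $(d_{2k-1}+V')/2$. Hence
$2V\le d_{2k-1}+V'$, and
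\begin{equation}\label{eq:Sigma}
 \Sigma\le2(V-V')\le d_{2k-1}-V'\le d_{2k-1}-d_{2k+1}.
\end{equation}

\emph{Step 3: the constraint is inactive.} Suppose that $\tau=\tau_-$.
Differentiating (\ref{eq:Psi}) in $w_k$ and in $\tau$ gives the optimality
conditions
\begin{equation}\label{eq:KKT}
 \av\Big(\cos q\cos2\alpha+\frac{1+\tau^2}{2\tau}\sin q\sin2\alpha\Big)=\mu,\qquad
 \av\sin^2\alpha\ge\psi(\tau):=\frac{\tau(\mu-\tau)}{1-\tau^2}.
\end{equation}
Both hold with equality for $(\alpha_*,\tau_*)$ in place of $(\alpha,\tau)$. Indeed,
by first-order perturbation of the leading eigenvalue, they then say that the
horizontal and vertical correlations on $\mathbb Z^2$ equal $\mu$. By (\ref{eq:b}),
\[
 \psi(\tau)-\psi(\tau_*)=\frac{(\tau_*-\tau)\big(\tau+\tau_*-\mu(1+b^2)\big)}
 {(1-\tau^2)(1-\tau_*^2)}\ge0 ,
\]
so $\av\cos2\alpha\le\av\cos2\alpha_*$. Define
\[
 L(\alpha)=0.7\,T\,(1/S+\cos q)\cos2\alpha+\sin q\sin2\alpha,\qquad
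 Z=\av(\sin q\sin2\alpha_*).
\]
The first condition in (\ref{eq:KKT}), for the two pairs, gives
\[
 \av L(\alpha)=0.7\,T\Big(\mu+\frac{\av\cos2\alpha}{S}\Big),\qquad
 \av L(\alpha_*)=0.7\,T\Big(\mu+\frac{\av\cos2\alpha_*}{S}\Big)+0.3\,Z .
\]
Therefore
\begin{equation}\label{eq:lower}
 0.3\,Z\le\av\big(L(\alpha_*)-L(\alpha)\big).
\end{equation}
On the other hand, with $\delta=\alpha-\alpha_*$, the addition formulas and
(\ref{eq:angle}) give
\begin{equation}\label{eq:upper}
 L(\alpha_*)-L(\alpha)=2L(\alpha_*)\sin^2\delta
 -(1-0.7\,T^2)\sin q\,\cos2\alpha_*\,\sin2\delta .
\end{equation}

We need three estimates. The first is $L(\alpha_*)\le2\omega$. By (\ref{eq:angle}),
\[
 L(\alpha_*)=\frac{S\,\big(0.7(1/S+\cos q)^2+\sin^2q\big)}{\sinh\varepsilon}
 \le\frac{\sinh\varepsilon}{S}=\frac{\omega e^\varepsilon}{2S}.
\]
Since $S>0.63$, this suffices when $e^\varepsilon\le2.5$. Otherwise $\omega>0.84$,
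and $L\le\sqrt2$ because $T^2(1/S+\cos q)^2\le1+\cos^2q$.

The second follows from $\cosh\varepsilon\ge2+\cos q$, with the substitution
$u=\sin(q/2)$:
\[
 \av\frac{\sin^2q}{\omega}=\frac14+\frac12\av(\sin^2q\,\coth\varepsilon)
 \le\frac14+\frac2\pi\int_0^1\frac{3u^2-2u^4}{\sqrt{2-u^2}}\,du
 =\frac14+\frac1\pi<0.57 .
\]

For the third, write $Z=S\av\big(\sin^2q\;g(\cos q)\big)$, where
$g(c)=((S+1/S+c)^2-1)^{-1/2}$. This $g$ is a product of two completely monotone
functions, so its fourth derivative is positive. The two-point Gauss rule thus gives
\[
 Z\ge\tfrac S4\big(g(\tfrac12)+g(-\tfrac12)\big),
\]
and the right side is increasing in $\beta<\beta_c$.

By (\ref{eq:lower}), (\ref{eq:upper}), the first two estimates and Cauchy--Schwarz,
\begin{equation}\label{eq:final}
 0.3\,Z\le4\Sigma+2(1-0.7\,T^2)\sqrt{0.57\,\Sigma}.
\end{equation}
On each interval below, we bound $Z$ and $T^2$ at the left endpoint, and we bound
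$\Sigma$ by (\ref{eq:Sigma}) and Lemma \ref{lem:budget}.
\[
\begin{array}{c|ccc|cc}
 \beta&Z\ge&T^2\ge&\Sigma\le&\text{left side}\ge&\text{right side}\le\\ \hline
 {[0.30,0.37]}&0.178&0.288&0.0015&0.0534&0.0527\\
 {[0.37,0.40]}&0.258&0.395&0.0033&0.0774&0.0760
\end{array}
\]
In both cases (\ref{eq:final}) fails. So $\tau>\tau_-$, and $V=d_{2k}$ by convexity.

\emph{Step 4: strict decrease.} By (\ref{eq:gain}), $d_{2k+1}\le d_{2k}-\Sigma/2$.
Now $\sin2\alpha$ is a rational function of $e^{iq}$. If $\Sigma$ were zero,
(\ref{eq:angle}) would make $\sinh\varepsilon$ rational too. But its square
$(S+1/S+\cos q)^2-1$ has simple zeros as a function of $e^{iq}$, because $S+1/S>2$.
Hence $d_{2k+1}<d_{2k}$. By (\ref{eq:rowrefl}),
$d_{2k-1}-d_{2k}\ge d_{2k}-d_{2k+1}>0$. So $d_n$ is strictly decreasing, and Lemma
\ref{lem:wide} gives the claim.
\end{proof}

\section{Concluding Remarks}

Whether a wider line improves Reduced Cutset Coding at every spacing is decided by
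the divergences $D_n$. For symmetric sources, a line of odd width can always be
widened without loss. In particular, no line width is worse than the single row used
in \cite{RN10}. A line of even width can be better than a wider one, even for a
homogeneous ferromagnet. For the parameter $\beta=0.4$ simulated in \cite{RN16}, and
for every smaller positive parameter, this does not happen within a given complexity
constraint once the image is wide enough.

Some cases remain open for the Ising model. For $0.3<\beta<\beta_c$ and fixed $N$,
our results leave at most finitely many steps from $2k$ to $2k+1$ undecided, and we
give no explicit bound on the thresholds in Theorem \ref{thm:ising}(b) and Corollary
\ref{cor:design}. We have not extended Theorem \ref{thm:ising}(c) to
$0.4<\beta\le\beta_c$. The inequality $\mu<\tanh2\beta$, which makes reflection
through a gap work, becomes an equality at $\beta_c$, so that case would need a
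finer estimate. Finally, Theorem \ref{thm:even} is proved only for three columns,
and it would be useful to know which even widths fail on wide images at low
temperature.

\end{document}
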